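# From Competition to Factors: Identification by a Misspecified Ratio Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Action-Controllable Factorization (ACF) trains one additive classifier per action to estimate that action's transition ratio against a no-op. However, it draws negatives from all other actions, so the classifiers do not converge to this ratio. We ask which encoder the resulting misspecified loss prefers. We study actions that shift one factor under Gaussian noise, where exact ratios and maximum likelihood cannot distinguish the factors from their rotations. At low noise, under an explicit condition on step lengths, the misspecified loss identifies the factors among all bi-Lipschitz encoders, with exponentially small error and no sparsity or independence constraint. If one action duplicates the no-op, this holds even when the energies are shared with the inverse-dynamics loss. Neither low noise nor the step-length condition can be dropped. At high noise the loss becomes a joint-diagonalization criterion, which can prefer a latent equal to the sum of all factors.

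## 1 Introduction

Factored state representations can make reinforcement learning exponentially more efficient (Kearns and Koller, 1999), but an agent that sees pixels must first find the factors. Rodriguez-Sanchez, Allen and Konidaris (2025) proposed ACF for this purpose. Their identifiability theorem assumes that the learned action effects are sparse. Nothing in their objective asks for sparsity, and they conjecture that it arises from competition among the classifiers.

Their analysis and their algorithm use different classifiers. The analysis assumes that each logit converges to the log-ratio between an action and the no-op. The algorithm separates each action from a *mixture* of the others. Mixtures do not factorize, so in general even the true encoder cannot represent the optimal logit. This raises our question: **which encoder makes the misspecification smallest?**

The question matters most for shifts under Gaussian noise. There, every rotation of the state is an exact factored model, and existing guarantees resolve the ambiguity by imposing structure on the learned action effects (Lippe et al., 2023; Lachapelle et al., 2026). We show that the choice of negatives can resolve it unaided.

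**Contributions** First, we prove that at low noise the ratio loss identifies the factors, even when an action's target depends on the state (Theorem 3.1). Second, we extend this to energies shared with the inverse loss (Theorem 3.2). Finally, we compute the high-noise limit and give two counterexamples (Theorem 4.1 and Proposition 4.2). Thus competition provably works in an explicit regime and fails in general.

## 2 Background

**Action ratios** The state $s\in\mathbb R^K$, with $K\ge2$, is observed through a diffeomorphism $o$. The actions are $0,1,\dots,n$, where $0$ is the no-op. At a given state we write $T_a=T(s'\mid s,a)$, $r_a=T_a/T_0$ and $\pi_a=\pi(a\mid s)$.

**Additive heads** An encoder $f$ gives latents $z=h(s)\in\mathbb R^K$, where $h=f\circ o$ is assumed injective. ACF's logit for action $a\ne0$ is a sum of per-latent energy differences plus the offset $\log(\pi_a/\pi_0)$. With unrestricted energies, this is an arbitrary measurable *head*

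$$g_a(s',s)=\sum_{k=1}^K g_{a,k}\big(h_k(s'),s\big).$$

**Losses** Let $\operatorname{sp}(x)=\log(1+e^x)$. If action $b$ was taken, logits $y$ with $y_0=0$ incur

$$\varphi_b(y)=\sum_{a\ne0,b}\operatorname{sp}(y_a)+[b\ne0]\operatorname{sp}(-y_b)+\beta\log\sum_{a=0}^n e^{y_a-y_b}.$$

The expectation of $\varphi$ is ACF's $\mathcal L_r+\beta\mathcal L_{\rm inv}$. The *excess* $\mathcal E_\beta(h,g)$ is this expectation minus its minimum over all logits, additive or not.

**Identification** An encoder is *identifying* if $h$ is a permutation composed with coordinatewise homeomorphisms. All identifying encoders admit the same heads as the identity.

## 3 Identification by Competition

Picture a radio with a volume button and a tuning button, whose settings both jitter. A listener must decide whether the volume button was pressed. If the only alternative is that nothing was pressed, the frequency is irrelevant. If tuning is also an alternative, a jump in frequency counts against the volume button, but only once it is too large to be jitter. The listener's logit therefore bends along the frequency axis, and a sum of per-latent energies can bend that way only if some latent is the frequency. In this way, each classifier identifies the factors of its *rivals*.

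### 3.1 Problem Formulation

**Transition dynamics** We consider

$$s'=m(s)+u_a(s)+\sigma\xi,\qquad \xi\sim N(0,I).$$

The drift $m$ is any measurable map, and $u_0=0$. Each $u_a(s)$ is a multiple of a coordinate vector and has length at most $U$. The policy satisfies $\pi_a\ge\pi_{\min}>0$. An action is *still* at $s$ if $u_a(s)=0$, and *moving* otherwise. A still action other than the no-op is *idle*.

**Exact ratios are blind to rotations** For every orthogonal $Q$, the latents $z=Qs$ have factorized transitions, and every $\log r_a$ is affine in $z'$. Hence $Q$ is exactly optimal for maximum likelihood, for the inverse loss alone, and for ratio estimation with no-op negatives.

**What the loss estimates** The optimal logit for $\mathcal L_r$ is

$$\ell_a=\log(\pi_ar_a)-\log\sum_{b\ne a}\pi_br_b. \tag{1}$$

In the true coordinates, the second term can be approximated additively by replacing $1+\sum_jx_j$ with $\prod_j(1+x_j)$. This adds negative classes that never occur, in which several actions are taken at once.

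**Ghosts** A *ghost* of $a\neq0$ at $s$ is a set $G\not\ni a$ of at least two moving actions on distinct axes. The *ghost distance* is

$$D=\inf_{s,a,G}\Big|u_a(s)-\sum_{b\in G}u_b(s)\Big|,\qquad\inf\emptyset=\infty .$$

**Rivals** Fix a list $v_1,\dots,v_n$ of displacements with a nonzero member on every axis. A state is *regular* if $u_1(s),\dots,u_n(s)$ is a permutation of this list. The *rival distance* is $d=\max_jd_j$, where

$$d_j=\min\{|v_a-v_b|:\ 1\le a,b\le n,\ \ v_b\cdot e_j\ne0,\ \ v_a\cdot e_j=0\}.$$

### 3.2 Identifiability

Let $\Omega$ be a compact box, and let $\Omega^+$ be its open $(U+1)$-neighborhood.

**Theorem 3.1 (Identifiability from the Ratio Loss).** *Assume the following conditions.*

1. **(Coverage)** *For some $c_0>0$ and all Borel $E\subset\Omega^+$, the data satisfy $\Pr(s\text{ is regular},\ m(s)\in E)\ge c_0\operatorname{vol}(E)$.*
2. **(Gap)** *Rivals are closer than ghosts: $d<D$.*

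*Fix $\lambda\in(d^2/8,D^2/8)$. There are $c,\sigma_0>0$ such that the following hold for all $\sigma<\sigma_0$.*

*(i) Every identifying encoder has heads with $\mathcal E_0\le e^{-\lambda/\sigma^2}$.*

*(ii) Suppose $h$ is $L$-bi-Lipschitz on $\Omega^+$, with $1\le L\le e^{c/\sigma^2}$, and has heads with $\mathcal E_0\le e^{-\lambda/\sigma^2}$. Then there is a permutation $\rho$ such that, for all $j$ and all $s,\tilde s\in\Omega$,*

$$\frac{|s_j-\tilde s_j|}{L}-e^{-c/\sigma^2}\ \le\ |h_{\rho(j)}(s)-h_{\rho(j)}(\tilde s)|\ \le\ L|s_j-\tilde s_j|+e^{-c/\sigma^2}. \tag{2}$$

Without its error term, (2) is exact identification on $\Omega$. In any class of such encoders that contains an identifying one, every minimizer of $\mathcal L_r$ satisfies (2). The encoder need not be differentiable, and its latents need not be conditionally independent.

ACF uses the same energies in $\mathcal L_r$ and $\mathcal L_{\rm inv}$, although the two losses have different optimal logits. A redundant action, such as MiniGrid's *Done*, makes this conflict harmless.

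**Theorem 3.2 (Shared Energies).** *Assume Conditions 1 and 2 and a uniform policy. Suppose that at every state some action is idle and no two actions move in the same direction. Then, for each $\beta\ge0$, Theorem 3.1 holds with $\mathcal E_\beta$ in place of $\mathcal E_0$.*

All proofs are in Appendix A.

## 4 Evaluation

We evaluate the loss analytically, beginning with the gap condition.

| Actions besides the no-op | $d^2$ | $D^2$ | Gap holds |
|---|---|---|---|
| $\pm e_1,\pm e_2$ (Grid2D moves) | 2 | 5 | yes |
| All $e_j$, or all $\pm e_j$, with $K\ge3$ | 2 | 3 | yes |
| All $\pm e_j$ and an idle action, with moves blocked at some states | 1 | 2 | yes |
| $l_je_j$ with $0<l_1\le\dots\le l_K$ and $K\ge3$ | $l_1^2+l_K^2$ | $l_1^2+l_2^2+l_3^2$ | iff $l_K^2<l_2^2+l_3^2$ |

**High noise gives joint diagonalization** Suppose the displacements and the policy do not depend on the state, and every axis has a moving action. Let $C_a$ be the covariance of $u_b$ for $b\sim\pi$ conditioned on $b\ne a$. Write $\operatorname{off}$ for the off-diagonal part of a matrix.

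**Theorem 4.1 (High-Noise Limit).** *Uniformly over orthogonal encoders $h(s)=Qs$,*

$$\lim_{\sigma\to\infty}\sigma^4\inf_g\mathcal E_0(h,g)=F(Q):=\frac14\sum_{a\ne0}\pi_a(1-\pi_a)\,\|\operatorname{off}(QC_aQ^\top)\|_F^2 .$$

*(a) If $\sum_a\pi_au_a=0$, then $F(Q)=0$ exactly when $Q$ is a signed permutation.*

*(b) Suppose $n=K\ge4$, $u_a=e_a$ and the policy is uniform. Then some $Q$ with first latent $-\sum_js_j/\sqrt K$ satisfies $F(Q)\le\min(0.9,\,4.5/K)\,F(I)$, and $F(I)>0$.*

For the moves $\pm e_j$ under a uniform policy, $F$ is a positive multiple of $K-\sum_{k,j}Q_{kj}^4$. This is the quartimax criterion of factor analysis.

The environment in (b) satisfies the gap condition. The same loss therefore identifies its factors at low noise, yet at high noise prefers an entangled encoder to every identifying one. That entangled encoder is an exact factored model, so requiring factorized latent dynamics would not exclude it.

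**Low noise alone is insufficient** A factor with a very long step is so easy to detect that its latent is better used for something else.

**Proposition 4.2 (Failure Without the Gap).** *Let $K=n=4$, with displacements $e_1,e_2,e_3,He_4$ and a uniform policy. There are fixed $\delta,H>0$ such that, for all small $\sigma$, the encoder*

$$h(s)=(s_1,\ s_2,\ s_3,\ -s_1+s_2+s_3+\delta s_4)$$

*has strictly smaller optimal ratio loss than every identifying encoder.*

## 5 Related Works

**Identification from actions** Rodriguez-Sanchez et al. (2025) assume that the learned effects are sparse. Ahuja et al. (2022) constrain the learner to sparse deterministic shifts, and Lachapelle et al. (2026) constrain the learned dependency graph. Varıcı et al. (2024) seek sparse score changes, while Lippe et al. (2023) impose binary interactions. Theorems 3.1 and 3.2 place no such constraint on the learner. They also give quantitative guarantees when no encoder fits exactly.

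**Variability and rotations** Hyvärinen et al. (2019) identify sources with additive logits under a variability condition that Gaussian mean shifts violate. Zheng et al. (2026) emphasize that Gaussian latents require a rotation-sensitive signal. We show that one-versus-rest negatives already provide one.

**Misspecification as inductive bias** Closest in spirit are Rolínek et al. (2019) and Reizinger et al. (2022), who explain disentanglement in VAEs through the restriction to factorized posteriors.

**Borrowed ideas** The inequality $1+\sum x_j\le\prod(1+x_j)$ underlies the one-vs-each bound of Titsias (2016). Quartimax is due to Neuhaus and Wrigley (1954), among others, and the off-diagonal criterion is familiar from Cardoso and Souloumiac (1993). Lemma A.4 is a quantitative form of the classical argument for Pexider's equation (Aczél, 1966).

## 6 Conclusion

ACF's ratio loss can identify factors because it fails to estimate the ratio. Its mixed negatives bend each logit along the axes of rival actions, and at low noise these bends outweigh the error caused by ghosts.

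Our results concern population losses with the correct latent dimension. They do not cover ACF's forward loss or its injected latent noise. The identifying signal comes from rare, ambiguous transitions, and we make no claim about sample efficiency. Intermediate noise levels remain open.

## A Theoretical Results

Constants $c,C>0$ may change from line to line. They never depend on $\sigma$, $L$, $h$, $g$ or the points considered. Outside Section A.3, $\sigma$ is small.

Put $w=s'-m(s)$, so that $\sigma^2\log r_a=u_a\cdot w-|u_a|^2/2$. Define the excess density

$$X(s',s)=\sum_b\pi_bT_b\varphi_b(g)-\min_y\sum_b\pi_bT_b\varphi_b(y)\ \ge0,\qquad \mathcal E_\beta=\mathbb E_s\int X\,ds'.$$

When $\beta=0$, the heads decouple. For head $a$, let $P=\pi_aT_a$, $N=\sum_{b\ne a}\pi_bT_b$ and $\Delta=g_a-\ell_a$. Its contribution to $X$ is

$$(P+N)\big[\operatorname{sp}(\ell_a+\Delta)-\operatorname{sp}(\ell_a)-\operatorname{sp}'(\ell_a)\Delta\big]\ \ge\ \tfrac16\min(P,N)\,\omega(\Delta), \tag{3}$$

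where $\omega(\Delta)=\min(|\Delta|,|\Delta|^2)$. The inequality follows by integrating $\operatorname{sp}''(\ell+t)\ge e^{-|t|}\operatorname{sp}''(\ell)$ twice. Since $|\Delta|\le\omega+\sqrt\omega$, we also have

$$\int_B|\Delta|\le\int_B\omega+\Big(\operatorname{vol}(B)\int_B\omega\Big)^{1/2}. \tag{4}$$

### A.1 The True Factors Have Small Excess

**Lemma A.1 (Ghost Heads).** *The identity encoder has heads with $\mathcal E_0\le Ce^{-D^2/(8\sigma^2)}$.*

*Proof.* Fix $s$ and $a\neq0$. Let $\nu\ge\pi_{\min}$ be the probability of the still actions other than $a$. Let $R_j=\sum\pi_br_b$, summed over moving actions $b\ne a$ on axis $j$. This is a function of $s'_j$, and $N=T_0(\nu+\sum_jR_j)$. Define $M\ge0$ and $g_a^\circ$ by

$$N+M=\nu T_0\prod_j(1+R_j/\nu),\qquad g_a^\circ=\log\frac P{N+M}.$$

The head $g_a^\circ$ is additive. Its excess density is

$$P\log\frac{P+N+M}{P+N}+N\log\frac{1+P/(N+M)}{1+P/N}\le P\log(1+M/P)\le\sqrt{PM}.$$

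Expanding the product gives $M\le C\sum_GT_0\prod_{b\in G}r_b$, summed over ghosts of $a$. As a function of $w$, each summand is the density of $N(\sum_{b\in G}u_b,\sigma^2I)$. For two such densities with means $\mu,\mu'$, the geometric mean integrates to $e^{-|\mu-\mu'|^2/(8\sigma^2)}$. Subadditivity of the square root finishes the proof. ∎

**Lemma A.2 (Shared Heads).** *Under the hypotheses of Theorem 3.2, the identity encoder has heads with $\mathcal E_\beta\le C\sigma^{-2}e^{-D^2/(8\sigma^2)}$.*

*Proof.* Fix $s$ and put $W=(1+|w|)/\sigma^2$, so that $|\log r_a|\le CW$.

*Subproblems.* For a set of actions containing $0$, its *subproblem* minimizes $\sum_b\pi_br_b\varphi_b(y)$ with all other classes and heads deleted. Deletion can only lower the loss. The objective is coercive and has a positive definite Hessian. With $p_a\propto\pi_ar_a$ normalized on the set and $Z=\sum e^{y_a}$, the minimizer solves

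$$\operatorname{sp}'(y_a)+\beta e^{y_a}/Z=(1+\beta)p_a\qquad(a\ne0). \tag{5}$$

Since $e^{y_a}/Z\le\operatorname{sp}'(y_a)\le e^{y_a}$, we get $e^{y_a}/Z\le p_a\le e^{y_a}$. Summing the first inequality over $a\neq0$ gives $Z\le1/p_0$. Hence

$$p_a\le e^{y_a}\le p_a/p_0. \tag{6}$$

Let $y^0$ solve the subproblem of the still actions. Let $y^j$, a function of $s'_j$, solve the subproblem of the still actions together with those on axis $j$, and let $V_j$ be its value. Let $R_j=\sum\pi_br_b$ over all moving actions on axis $j$. For idle $a$,

$$-\log(1+R_j)-C\min(1,R_j)\le y^j_a-y^0_a\le C\min(1,R_j). \tag{7}$$

For $R_j\ge1$ this follows from (6). For $R_j\le1$, (6) confines the idle coordinates of $y^j$ and $y^0$ to a fixed box. It also shows that those of $y^j$ satisfy the still subproblem's equations (5) up to $O(R_j)$. Strong convexity on the box then gives (7).

Moreover, $V_j\le CW$. To see this, note that at most one action $a$ on axis $j$ has $r_a>1$. If there is none, evaluate the objective at $y=0$. Otherwise set $y_a=\log r_a$ and the other heads to $-\log r_a$. Then $r_a\varphi_a\le C$, and every other term is at most $CW$.

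*The heads.* Define

$$g_a=y^0_a+\sum_j(y^j_a-y^0_a)\quad(a\text{ idle}),\qquad g_a=y^j_a-\sum_{i\ne j}\log(1+R_i)\quad(a\text{ on axis }j).$$

These are additive, and $|g_a|\le CW$ by (6). Consider a point where $R_j$ is the largest of the $R_i$, and put $\Pi=\prod_{i\ne j}(1+CR_i)$. We bound $\sum_b\pi_br_b\varphi_b(g)$ in three parts.

- On subproblem $j$, (7) shows that replacing $y^j$ by $g$ multiplies each $e^{y_a-y_b}$ by at most $\Pi$. Every loss term has the form $\log(1+\sum e^{y_a-y_b})$, and $\log(1+\Pi x)\le\Pi\log(1+x)$. This part is therefore at most $\Pi V_j$.
- A head $b$ on another axis has $e^{g_b}\le r_b/(1+R_j)$ by (6). Restoring it adds at most $(1+\beta)e^{g_b}$ to the loss of each class of subproblem $j$. These classes have total weight at most $1+R_j$, so the increase is at most $C\sum_{i\ne j}R_i$.
- The classes on other axes contribute at most $CW\sum_{i\ne j}R_i$.

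The unrestricted minimum is at least $V_j$. Using $R_i\le\sqrt{R_iR_j}$, we obtain

$$X/T_0\le CW(\Pi-1)\le CW\sum_{i\ne j}\sqrt{R_iR_j}\prod_{k\ne i,j}(1+CR_k).$$

Sum this bound over $j$, multiply by $T_0$, and expand using subadditivity of the square root. Each term is at most $CWe^{-|u_b+u_{b'}|^2/(8\sigma^2)}$ times a Gaussian density in $w$ with bounded mean, where $b,b'$ move along different axes. The set $\{b,b'\}$ is a ghost of an idle action, so $|u_b+u_{b'}|\ge D$. Integration gives the claim. ∎

These lemmas prove part (i) of Theorems 3.1 and 3.2.

### A.2 Small Excess Forces Identification

Assume the hypotheses of part (ii) of either theorem. Call a quantity *negligible* if its absolute value is at most $C(L/\sigma)^Ce^{-c/\sigma^2}$, and write $\approx$ for equality up to a negligible term. Negligibility is preserved by sums, roots and multiplication by powers of $L/\sigma$.

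We choose the theorem's constants $c$ and $\sigma_0$ last. Each of the finitely many negligible bounds below is then smaller than $e^{-c/\sigma^2}$, and smaller than any fixed multiple of a power of $\sigma/L$ with which it is compared.

A function is *nearly additive* on $B$ if its $L^1(B)$ distance from some function $\sum_kA_k(h_k(s'))$ is negligible.

**Lemma A.3 (Two Functions of Each Factor).** *There is a constant $\varepsilon\in(0,1]$ with the following property. Fix $\bar s\in\Omega$ and $j$, and put $B=B(\bar s,\varepsilon\sigma^2)$ and $t_j=(s'_j-\bar s_j)/\sigma^2$. There are $C^2$ functions $\psi$ on $[-\varepsilon,\varepsilon]$ and $\chi$ on the range of $\psi$, with*

$$c\le|\psi'|\le C,\qquad|\chi'|\le C,\qquad c\le|\chi''|\le C,$$

*such that $\psi(t_j)$ and $\chi(\psi(t_j))$ are nearly additive on $B$.*

*Proof. Choosing a starting state.* Let $|w^*|\le d/2+C\sigma^2$. By coverage, the regular states with $|m(s)+w^*-\bar s|\le\varepsilon\sigma^2$ have probability at least $c\sigma^{2K}$. For these states, $T_0\ge ce^{-d^2/(8\sigma^2)}$ on $B$. Since $\lambda>d^2/8$, one of them satisfies

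$$\int_BX/T_0\,ds'\approx0. \tag{8}$$

Relabel the actions at this state so that $u_a=v_a$.

*The case of Theorem 3.1.* Take $\varepsilon=1$, and let $(a,b)$ attain $d_j$. We need two facts.

- No $b'\ne b$ has $v_{b'}=tv_b$ with $0<t\le1$. The case $t<1$ contradicts minimality. If $t=1$, take a moving $b''$ on another axis with $|v_{b''}|\le d$. Then $\{b',b''\}$ is a ghost of $b$ at distance at most $d$, contradicting the gap.
- No $b'\ne a$ has $v_{b'}=tv_a\ne0$ with $0<t\le1$. Otherwise $\{b',b\}$ is a ghost of $a$ at distance less than $d_j$.

First take $w^*=v_b/2$. On $B$, $\log r_b$ is bounded. Every other moving $b'$ has $v_{b'}\cdot(v_b-v_{b'})<0$, so $r_{b'}\approx0$. By (1), $\ell_b\approx\kappa t_j+\text{const}$, where $\kappa=v_b\cdot e_j\neq0$. Equations (3), (4) and (8) show that $t_j$ is nearly additive. This holds for every $j$.

Next take $w^*=(v_a+v_b)/2$, which has length $d_j/2$. Now $\log r_a$ and $\log r_b$ are bounded on $B$. By the two facts, every other moving $b'$ has $v_{b'}\cdot(v_a+v_b-v_{b'})<0$, so $r_{b'}\approx0$. Therefore

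$$\ell_a\approx\log r_a-\operatorname{sp}(\kappa t_j+\theta)+\text{const},\qquad|\theta|\le C.$$

As before, $\ell_a$ is nearly additive. So is $\log r_a$, which is constant or affine in some $t_i$. Take $\psi(t)=t$ and $\chi(t)=\operatorname{sp}(\kappa t+\theta)$.

*The case of Theorem 3.2.* Let $b$ be a shortest move on axis $j$, so that $|v_b|\le d$, and let $a$ be idle. Let $Y(x)$ solve the subproblem of the still actions and $b$ when $\log r_b=x$. By the implicit function theorem, $Y$ is analytic.

As $x\to-\infty$, (6) shows that $Y_b\to-\infty$ while $Y_a$ stays bounded. As $x\to+\infty$, (5) shows that $Y_a\to-\infty$. Thus $Y_a$ is not an affine function of $Y_b$. By analyticity, $Y_b'$ and $(Y_a\circ Y_b^{-1})''\circ Y_b$ are both nonzero on some compact interval $I$, whose center we call $x_0$.

Take $w^*=v_b/2+\sigma^2x_0v_b/|v_b|^2$. Choose $\varepsilon$ so small that $x=\log r_b$ lies in $I$ throughout $B$. All other moving actions have negligible ratios there, because none shares the direction of $b$. Setting their heads to $-\sigma^{-2}$ shows that the full minimum exceeds the subproblem's minimum by a negligible amount.

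The subproblem is convex, and uniformly strongly convex within unit distance of $Y(x)$. Hence, up to a negligible term,

$$X/T_0\ge c\,\omega(g_a-Y_a(x))+c\,\omega(g_b-Y_b(x)).$$

By (4) and (8), $Y_a(x)$ and $Y_b(x)$ are nearly additive. Since $x$ is affine in $t_j$ with slope $v_b\cdot e_j$, take $\psi(t_j)=Y_b(x)$ and $\chi=Y_a\circ Y_b^{-1}$. ∎

**Lemma A.4 (Local Identifiability).** *Let $\delta=\varepsilon\sigma^2/(2KL^2)$. For every $\bar s\in\Omega$ there is a permutation $\rho$ such that $h_{\rho(j)}(s)\approx h_{\rho(j)}(\bar s)$ whenever $|s-\bar s|\le\delta$ and $s_j=\bar s_j$.*

*Proof.* Let $z=h(\bar s)$ and $\mathcal Q=z+[-L\delta,L\delta]^K$. By invariance of domain, $h(B)$ is open. Its boundary is at distance at least $\varepsilon\sigma^2/L$ from $z$, so $\mathcal Q\subset h(B)$. Also $h(s)\in\mathcal Q$ whenever $|s-\bar s|\le\delta$.

Fix $j$, and regard $\Phi=\psi(t_j)$ as a function on $\mathcal Q$ through $h^{-1}$. Since $h$ expands volume by at most $L^K$, both $\Phi$ and $\chi\circ\Phi$ have negligible mean distance from additive functions on $\mathcal Q$.

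*Mixed differences.* For $x,x'\in\mathcal Q$, let $\hat x,\hat x'$ be obtained by exchanging their $k$th coordinates. Consider

$$\Phi(x)+\Phi(x')-\Phi(\hat x)-\Phi(\hat x').$$

This expression would vanish if $\Phi$ were additive. If $x,x'$ are independent and uniform, each of the four points is uniform, so its mean absolute value is negligible.

After rescaling $\mathcal Q$ to a unit cube, the expression is $C$-Lipschitz and bounded by $C$. If its absolute value reaches $\tau$, it is at least $\tau/2$ on a set of volume $c\tau^{2K}$. Its supremum is therefore negligible. The same holds for $\chi\circ\Phi$.

Write a point of $\mathcal Q$ as $z+\xi e_k+\zeta$ with $\zeta_k=0$. Put $p=\Phi(z+\xi e_k)-\Phi(z)$ and $q=\Phi(z+\zeta)-\Phi(z)$. The bound for $\Phi$ reads

$$\Phi(z+\xi e_k+\zeta)-\Phi(z)\approx p+q. \tag{9}$$

Extend $\chi$ to $\mathbb R$ by keeping $\chi''$ constant beyond each end of its interval. The bound for $\chi\circ\Phi$, together with (9), gives

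$$\int_0^p\!\!\int_0^q\chi''(\Phi(z)+\alpha+\alpha')\,d\alpha'\,d\alpha\approx0.$$

Thus $pq\approx0$. Since $\xi$ and $\zeta$ vary independently, $\max|p|\cdot\max|q|\approx0$ for every $k$.

*Choosing the latent.* Between $z$ and $h(\bar s+\delta e_j)$, $\Phi$ changes by at least $c/L^2$. Applying (9) once per coordinate shows that $\max|p|\ge c/L^2$ for some $k$, which we call $\rho(j)$. For this $k$ we have $\max|q|\approx0$. That is, the $j$th coordinate of $h^{-1}$ is $\approx\bar s_j$ on the slice $\{x\in\mathcal Q:x_{\rho(j)}=z_{\rho(j)}\}$.

If $\rho$ missed an index $k$, then $z+L\delta e_k$ would lie in all $K$ slices. Its preimage would be negligibly close to $\bar s$, although it is at distance at least $\delta$. So $\rho$ is a permutation.

Finally, let $s$ be as in the statement, put $k=\rho(j)$, and write $h(s)=z+\xi e_k+\zeta$. The left side of (9) is zero and $q\approx0$, so $p\approx0$. The point $z+\xi e_k$ also lies in the slices of all the other factors. Hence its preimage is $\approx\bar s$ in every coordinate, which gives $\xi\approx0$. ∎

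**Proposition A.5 (Global Identifiability).** *The permutation $\rho$ does not depend on $\bar s$, and (2) holds.*

*Proof.* The vector $h(\bar s+\delta e_j)-h(\bar s)$ has length at least $\delta/L$. By Lemma A.4, all its coordinates except $\rho(j)$ are negligible, so $\rho(j)$ is its strictly largest coordinate in absolute value. The vector is continuous in $\bar s$. Thus $\rho$ is locally constant, and hence constant on $\Omega$.

If $s,\tilde s\in\Omega$ have $s_j=\tilde s_j$, cut the segment between them into at most $C/\delta$ pieces of length at most $\delta$. Lemma A.4 gives $h_{\rho(j)}(s)\approx h_{\rho(j)}(\tilde s)$.

For general $s,\tilde s\in\Omega$, let $s^\circ$ be $s$ with its $j$th coordinate replaced by $\tilde s_j$. Then $h_{\rho(j)}(s^\circ)\approx h_{\rho(j)}(\tilde s)$, and $h_{\rho(i)}(s^\circ)\approx h_{\rho(i)}(s)$ for $i\ne j$. Therefore

$$|h_{\rho(j)}(s)-h_{\rho(j)}(\tilde s)|\approx|h(s)-h(s^\circ)|.$$

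The bi-Lipschitz bounds give (2), which completes the proofs of Theorems 3.1 and 3.2. ∎

### A.3 Proof of Theorem 4.1

*The limit.* By compactness, it suffices to let $\tau=1/\sigma\to0$ while $Q$ converges. Put $x=Qw/\sigma$, and let $\gamma$ be the standard Gaussian measure. Then $\log r_b=\tau(Qu_b)\cdot x-\tau^2|u_b|^2/2$. The density of $x$ relative to $\gamma$ is $M=\sum_b\pi_br_b\le e^{C|x|}$.

Fix $a\ne0$, and put $\alpha=\pi_a(1-\pi_a)$ and $q(x)=\sum_{k<l}(QC_aQ^\top)_{kl}x_kx_l$. Log-sum-exp has bounded third derivatives, so Taylor expansion of (1) gives

$$\ell_a=A_\tau(x)-\tau^2q(x)+O\big(\tau^3(1+|x|)^3\big),$$

where $A_\tau$ is additive. Locally uniformly, $M\to1$ and $p:=\operatorname{sp}'(\ell_a)\to\pi_a$. For $g_a=A_\tau$, dominated convergence shows that $\tau^{-4}$ times this head's excess tends to

$$\frac\alpha2\int q^2d\gamma=\frac\alpha4\|\operatorname{off}(QC_aQ^\top)\|_F^2 .$$

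For the lower bound, take any additive head of finite loss, and restrict its excess to $J=[-R,R]^K$. By (3) and (4), the head is integrable on $J$. Fenchel's inequality bounds the bracket in (3) below by

$$t\Delta-\mathrm{KL}\big(\mathrm{Ber}(p+t)\,\|\,\mathrm{Ber}(p)\big).$$

Take $t=\tau^2\alpha q/M$. Each monomial of $q$ is odd in two coordinates, so $q$ is orthogonal on $J$ to additive functions. The first term therefore integrates against $M\,d\gamma$ to $\tau^4\alpha\int_Jq^2d\gamma+O(\tau^5)$. The divergence integrates to $\frac12\tau^4\alpha\int_Jq^2d\gamma+o(\tau^4)$. Neither error depends on the head. Letting $R\to\infty$ and summing over $a$ proves the limit.

*(a)* Let $S=\sum_b\pi_bu_bu_b^\top$. Since the mean displacement is zero,

$$(1-\pi_a)C_a=S-\frac{\pi_a}{1-\pi_a}u_au_a^\top .$$

These matrices are diagonal, so $F$ vanishes on signed permutations. Conversely, if $F(Q)=0$, then $Q$ diagonalizes their differences. For moving actions on axes $i\ne j$, the difference has one positive and one negative eigenvalue, with eigenvectors $e_i$ and $e_j$ in some order. Hence every $e_j$ is a row of $Q$ up to sign.

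*(b)* Put $\kappa=K^{-1/2}$ and $v=\kappa\mathbf 1$. Then $KC_a=I-N_a$, where

$$N_a=e_ae_a^\top+(v-\kappa e_a)(v-\kappa e_a)^\top,\qquad\sum_a\|\operatorname{off}N_a\|_F^2=\frac{(K-1)(K-2)}K .$$

Take the reflection $Q=I-(e_1+v)(e_1+v)^\top/(1+\kappa)$. It satisfies $Qv=-e_1$ and has first row $-v^\top$. Write $Qe_a=-\kappa e_1+f_a$, where $f_a\perp e_1$ and $|f_a|^2=1-\kappa^2$. Expanding gives

$$\|\operatorname{off}(QN_aQ^\top)\|_F^2=2\kappa^6|f_a|^2+(1+\kappa^2)^2\|\operatorname{off}(f_af_a^\top)\|_F^2 .$$

For $a=1$, the last squared norm is $(K-1)(K-2)\kappa^4$. For $a\ge2$, the $K-2$ entries of $f_a$ outside positions $1$ and $a$ equal $-\kappa^2/(1+\kappa)$. The last squared norm is then at most $2(1-\kappa^2)(K-2)\kappa^4/(1+\kappa)^2$. Summing over $a$,

$$\frac{F(Q)}{F(I)}\le\frac2{K(K-1)(K-2)}+\frac{(1+1/K)^2}{K}\cdot\frac{3-\kappa}{1+\kappa}.$$

This is below $0.74$ for $K=4$, and below $4.5/K$ for $K\ge5$. ∎

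### A.4 Proof of Proposition 4.2

Let $\mathcal J$ be the part of the loss due to heads $1,2,3$ on classes $0,\dots,3$. Let $g^\circ$ be the heads of Lemma A.1 for this three-factor problem. For head $1$, with $w^*=(\frac12,\frac12,\frac12)$,

$$\sqrt{PM}\le C\sigma^{-3}\exp\Big(-\frac3{8\sigma^2}-\frac{|w-w^*|^2}{2\sigma^2}\Big). \tag{10}$$

The derivative of the loss density with respect to the logit, at $g_1^\circ$, is $-\varrho$, where

$$\varrho=\frac{PM}{P+N+M}\le\min(P,\sqrt{PM}).$$

*Step 1: identifying encoders barely improve on $g^\circ$.* Their total loss is at least $\mathcal J$. By Jensen's inequality, we may assume that the heads in $\mathcal J$ ignore $w_4$. At a fixed state, let $g_1$ be an additive head at least as good as $g_1^\circ$.

Choose a small fixed cube $B$ around $w^*$ such that $\min(P,N)\ge e^{-5/(16\sigma^2)}$ on its translates by $-e_2/2$, $-e_3/2$ and $-(e_2+e_3)/2$. This is possible because their centers have squared distance at most $\frac12$ from both $0$ and $e_1$.

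Both heads have excess at most $Ce^{-3/(8\sigma^2)}$. By (3) and (4), $\Delta=g_1-g_1^\circ$ has $L^1$ norm at most $Ce^{-1/(32\sigma^2)}$ on the three translates. The same bound holds on $B$, because additivity gives

$$\Delta(w)=\Delta(w-\tfrac{e_2}2)+\Delta(w-\tfrac{e_3}2)-\Delta(w-\tfrac{e_2+e_3}2).$$

By convexity, $g_1$ gains at most $\int_B\varrho|\Delta|$ on $B$. Elsewhere it gains at most $\int_{B^c}\sqrt{PM}$. Heads $2$ and $3$ are symmetric to head $1$. By (10), every identifying encoder therefore has loss at least

$$\mathcal J(g^\circ)-Ce^{-(3/8+c_1)/\sigma^2},$$

where $c_1\in(0,\frac1{32})$ does not depend on $\delta$ or $H$. Fix $\delta>0$ with $\delta^2/8<c_1$.

*Step 2: the mixed latent gains more.* Heads for $h$ may use any function of $V=-w_1+w_2+w_3+\delta w_4$. Let $E=\{V\ge\frac12\}$. The integrals below include the $N(0,\sigma^2)$ density of $w_4$. Under action $1$, $V\sim N(-1,(3+\delta^2)\sigma^2)$, so

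$$\Pi:=\int_EP\le e^{-(3-\delta^2)/(8\sigma^2)}.$$

Within distance $\sigma^2$ of $w^*$, each of $P,N,M$ is comparable to $\sigma^{-3}e^{-3/(8\sigma^2)}$. By symmetry, $E$ contains half of this region. Hence

$$\Gamma:=\int_E\varrho\ge c\sigma^3e^{-3/(8\sigma^2)}.$$

Add $t\mathbf 1_E$ to $g_1^\circ$. The loss has derivative $-\Gamma$ at $t=0$. Since $(P+N)\operatorname{sp}'(g_1^\circ)\le P$, its second derivative on $[0,1]$ is at most $3\Pi$. Taking $t=\Gamma/(3\Pi)\le1$ lowers $\mathcal J$ by at least

$$\frac{\Gamma^2}{6\Pi}\ge c\sigma^6e^{-(3+\delta^2)/(8\sigma^2)}.$$

*Step 3: the fourth action costs almost nothing.* Let $E'=\{V\ge\delta H/2\}$. For large fixed $H$, this event tests whether action $4$ was taken, with error probability at most $e^{-2/\sigma^2}$ under every action. Subtract $\sigma^{-2}\mathbf 1_{E'}$ from heads $1,2,3$, and set $g_4=\sigma^{-2}(2\cdot\mathbf 1_{E'}-1)$. The change in $\mathcal J$ and the loss of head $4$ are both $O(e^{-1/\sigma^2})$.

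It remains to bound the loss of heads $a\le3$ on class $4$. Before the subtraction, $g_a\le\log r_a+1$, and $r_a$ has mean $1$ under action $4$. Use $\operatorname{sp}(x)\le e^x$ on $E'$. On its complement, use $\operatorname{sp}(x)\le e^{x/2}$ and Cauchy–Schwarz. Both contributions are $O(e^{-1/\sigma^2})$.

For small $\sigma$, the gain in Step 2 exceeds these costs plus the gain allowed in Step 1. ∎
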